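# When to Reset: A Threshold for Nearly Dimension-Free Operator-Norm Convergence in Low-Rank Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMUD (Li et al., 2025) reduces communication in federated learning by training two small factors and periodically merging their product into a frozen model. We study how long the factors should be trained between resets.

We consider nonconvex objectives whose sample losses are smooth and have bounded gradients. We use a polynomially small initialization and add one rule, which merges early when the factors reach a norm cap. FedMUD then reduces the operator norm of the *full* gradient to $O(\epsilon)$ in $\tilde O\big(L\Delta(\nu^2/\epsilon^4+G/\epsilon^3)\big)$ rounds at every rank, including rank one. Here $L$ is the smoothness, $\Delta$ the initial gap and $G$ the gradient bound, and $\nu^2$ combines noise and heterogeneity. The model size enters only through a squared logarithm.

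This result needs a long reset interval. For $n\times n$ weights, rank $r$ and small $\epsilon$, an interval of order $(\nu^2/\epsilon^2)\log^2 n$ suffices. Below order $(\nu^2/\epsilon^2)\log(n/r)$, polynomially many resets in $n/r$ are necessary if the merged updates have bounded norm. Decompositions that freeze a random factor in each product need $\Omega(n/r)$ resets in the worst case, whatever the interval.

## 1. Introduction

In federated learning (FL), clients train a shared model while keeping their data local (McMahan et al., 2017). Sending a dense $n\times n$ layer in every round is expensive, so many methods send two $n\times r$ factors. FedHM (Yao et al., 2021) factorizes the weights. FedMUD (Li et al., 2025) factorizes their update. Its clients run SGD on both factors, the server averages the factors, and every $s$ rounds the product is merged and the factors are redrawn. With one client, this is the merge-and-restart scheme behind ReLoRA (Lialin et al., 2023).

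Smaller messages save communication only if the number of rounds does not grow in proportion. Guarantees for frozen random factors lose a polynomial factor in $n/r$ (Malinovsky et al., 2024; He et al., 2024).

Li et al. state a bound without this loss and conclude that shorter intervals converge faster. However, their Lemma 1 uses $\|XV\|_F\ge\sigma_{\min}(V)\|X\|_F$ for a tall matrix $V$, and this fails when the rows of $X$ are orthogonal to the columns of $V$. We therefore revisit three questions.

*First, can two small factors keep pace with full training?* They can, if the gradient is measured in operator norm. Starting near zero, SGD with factor averaging performs a streaming power iteration on the global gradient. We prove that the factors find a nearly steepest direction and keep it until the loss decreases.

*Second, when should the factors be reset?* Each reset discards this search, which has a minimum duration. Gradient noise imposes one such duration on every optimizer that sees only factor gradients. Heterogeneity imposes another on local SGD.

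*Third, should the product be decoupled?* Aggregation-Aware Decomposition (AAD) makes averaging exact by pairing each trainable factor with a frozen one (Li et al., 2025). This also removes the power iteration, and the factor $n/r$ returns.

Our contributions are as follows.

- **Convergence.** With smooth sample losses, bounded gradients, a small initialization and a norm cap, FedMUD converges with only logarithmic dependence on the dimension (Theorem 1). The proof covers every bilinear decomposition in its associated norm. With weight decay, it also gives global guarantees for convex losses (Theorem 2).
- **The reset threshold.** For bounded merges and small $\epsilon$, we locate the interval at which polynomial dependence on the dimension disappears, up to one logarithmic factor (Theorem 3 and Corollary 1).
- **The cost of decoupling.** Low-rank AAD can need $\Omega(n/r)$ resets even with identical clients and exact gradients (Theorem 4).

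## 2. Preliminaries

There are $N$ clients, all participating in every round. The objective is
$$f(W)=\frac1N\sum_{i=1}^N f_i(W),\qquad f_i(W)=\mathbb E_\xi F_i(W,\xi).$$
A *round* consists of $E$ local steps on each client, followed by aggregation. Each step uses a fresh independent sample. A *period* consists of the rounds between two resets, and $W^k$ is the frozen model after $k$ periods. All trainable weights are decomposed.

## 3. Methodology

### 3.1 Bilinear Update Decomposition

Let $z=(u,v)\in\mathbb R^p$ collect the two groups of trainable parameters. The update is $Q(z)=\mathcal B(u,v)$, where $\mathcal B$ is bilinear and $\|\mathcal B(u,v)\|_F\le\|u\|\|v\|$. We measure gradients by
$$\|X\|_{\mathcal B}=\max_{\|u\|=\|v\|=1}\langle X,\mathcal B(u,v)\rangle\le\|X\|_F .$$

- For $\mathcal B(U,V)=UV^\top$ of any rank, $\|X\|_{\mathcal B}=\|X\|_{\rm op}$.
- For the Block-wise Kronecker Decomposition of Li et al., it is the largest operator norm of a block after the rearrangement of Van Loan and Pitsianis (1993).
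- For several layers, it is the maximum over the layers.

### 3.2 Norm-Capped Reset

Given a learning rate $\eta$, a scale $a$, an interval $s$ and a cap $\rho$, period $k$ runs as follows.

1. Draw the entries of $u$ independently and uniformly from $[-a,a]$ using a shared seed. Set $v=0$.
2. In each round, every client takes $E$ SGD steps on $z\mapsto F_i(W^k+Q(z),\xi)$. The server averages the resulting vectors $z$ and broadcasts the average.
3. Once $s$ rounds have passed **or the average satisfies $\|z\|^2\ge\rho$**, set $W^{k+1}=W^k+Q(z)$.

The bold condition is the only addition to FedMUD. It enforces the boundedness of the factors that Li et al. assume, and it needs no extra communication. Each client sends and receives $p$ numbers per round.

### 3.3 Factor Averaging as Power Iteration

Write $\langle X,\mathcal B(u,v)\rangle=u^\top C_Xv$ and define
$$A(X)=\begin{pmatrix}0&C_X\\ C_X^\top&0\end{pmatrix}.$$
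Then $\langle X,Q(z)\rangle=\frac12z^\top A(X)z$ and $\|A(X)\|_{\rm op}=\|X\|_{\mathcal B}$. A local step is
$$z\leftarrow\big(I-\eta A(\nabla F_i(W+Q(z),\xi))\big)z. \tag{1}$$
While $z$ is small, this is close to Oja's (1982) iteration for the top eigenvector of $-A(\nabla f(W))$. That eigenvector encodes the steepest update the decomposition can express.

## 4. Convergence Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth and each $F_i(\cdot,\xi)$ is $\bar L$-smooth in Frobenius norm, with $\bar L\ge L$. Moreover, $f(W^0)-\inf f\le\Delta$.

**Assumption 2.** Stochastic gradients are unbiased. For all $i,W,\xi$ and $z$,
$$\|\nabla F_i(W,\xi)\|_{\mathcal B}\le G,\qquad \mathbb E\|A(\nabla F_i(W,\xi)-\nabla f_i(W))z\|^2\le\sigma^2\|z\|^2 .$$

**Assumption 3.** If $E>1$, then $\|\nabla f_i(W)-\nabla f(W)\|_{\mathcal B}\le\zeta$ for all $i$ and $W$.

The usual Frobenius variance bound implies the one in Assumption 2. We assume nothing about the rank of the gradients or the singular values of the factors.

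**Notations.** Let
$$\nu^2=\frac{\sigma^2}{NE}+\zeta^2\,\mathbf 1\{E>1\},\qquad \ell=\log(p\bar L/L).$$

**Theorem 1.** *There are universal constants $c,C_1,C_2>0$ such that the following holds under Assumptions 1–3. Let $0<\epsilon\le\min\{G,\sqrt{L\Delta}\}$ and choose*
$$\rho=\frac{\epsilon}{10^4L},\qquad a^2=\frac{\epsilon}{\bar L\,p^{C_1}},\qquad 0<\eta E\le\frac{c}{\ell\,(G+\nu^2/\epsilon)},\qquad s\ge\frac{C_2\ell}{\eta E\epsilon}. \tag{2}$$
*Then every merged update has Frobenius norm at most $\rho$, and*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(W^k)\|_{\mathcal B}\le14\epsilon+\frac{12\Delta}{\rho K}.$$
*With the largest permitted $\eta$ and the smallest permitted $s$, the right side is at most $15\epsilon$ after $K=O(L\Delta/\epsilon^2)$ periods. The total number of rounds is*
$$O\left(\ell^2L\Delta\Big(\frac{\nu^2}{\epsilon^4}+\frac{G}{\epsilon^3}\Big)\right).$$

**Remark 1.** For $E=1$ and small $\epsilon$, the leading term is $\ell^2L\Delta\sigma^2/(N\epsilon^4)$. Up to $\ell^2$, this is the bound for full-parameter minibatch SGD (Ghadimi and Lan, 2013), although that bound controls the Frobenius norm. At rank one, each message has $2n$ entries instead of $n^2$.

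**Remark 2.** The change of norm is necessary. Any method with rank-$r$ merges can need $3n/(4r)$ periods to reach $\|\nabla f\|_F\le\epsilon$ (Appendix B.2).

The next theorem shows that the same mechanism controls the loss itself.

**Theorem 2.** *In the setting of Theorem 1, let $f$ be convex and $R\ge\rho/12$. Put $\omega=\rho/(12R)$ and merge by*
$$W^{k+1}=W^k+Q(z)-\omega(W^k-W^0).$$
*Suppose $W^*$ satisfies $\langle X,W^*-W^0\rangle\le R\|X\|_{\mathcal B}$ for all $X$. Then*
$$\mathbb Ef(W^K)-f(W^*)\le e^{-\omega K}\Delta+14\epsilon R.$$

**Remark 3.** For low-rank decomposition, the condition says that $W^*-W^0$ has nuclear norm at most $R$. Its rank is unrestricted.

Both theorems are proved in Appendix A.

## 5. Lower Bounds

### 5.1 Setup

In this section $W\in\mathbb R^{n\times n}$, $W^0=0$, the factors are $n\times r$, and $\epsilon^2\le L\Delta/4$. We call $W$ *$\epsilon$-stationary* if $\|\nabla f(W)\|_{\rm op}\le\epsilon$. All instances are convex and satisfy Assumptions 1–3 with $\bar L=L$. Their noise and heterogeneity are bounded in the operator sense used in those assumptions.

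Let $\mathcal S_K$ be the event that one of $W^0,\dots,W^K$ is $\epsilon$-stationary and that the first $K$ merged updates all have Frobenius norm at most $\kappa$.

A *reset method with budget $S$* starts each period knowing only the period index, the problem parameters and fresh randomness. It then makes at most $S$ adaptive queries. A query specifies a client $i$, any offset $Y$, and matrices $U,V\in\mathbb R^{n\times r}$. The answer is $(XV,X^\top U)$, where $X=\nabla F_i(W+Y,\xi)$ for a fresh sample $\xi$. Finally, the method adds any matrix it chooses to $W$.

FedMUD is a reset method with $S=NEs$. So are its variants with momentum or Adam, provided the optimizer state is cleared at each reset.

### 5.2 Reset Intervals

**Theorem 3.** *In each case below, for every $K$ and $\kappa$ there is an instance on which $\Pr(\mathcal S_K)\le4\epsilon\kappa K\pi/\Delta$.*

*(a) Noise. For any reset method with budget $S$, this holds with identical clients, $G=3\sigma+2\epsilon$ and*
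$$\pi=\frac{2r}{n}\exp\Big(\frac{16S\epsilon^2}{\sigma^2}\Big)+Se^{-n/2}.$$

*(b) Heterogeneity. Let $N$ be even, $E\ge2$ and $\zeta\ge4\epsilon$. If $E$ is odd, let $\eta\le1/\zeta$. For FedMUD with any scale $a$ and any cap $\rho\in(0,\infty]$, this holds with exact gradients, $G=\zeta$ and*
$$\pi=\sqrt{\frac rn}\,\exp\Big(\frac{8s\epsilon^2}{\zeta^2}\Big).$$

**Corollary 1.** *Fix $r,N,E,\epsilon,\kappa$ and the constants in Assumptions 1–3. Suppose that $N$ is even, $E$ is $1$ or even, $\sigma>0$, $\zeta\ge4\epsilon$, $G\ge3\sigma+\zeta$ and $\kappa\ge\epsilon/L$. As $n\to\infty$, the worst-case number of periods FedMUD needs to achieve $\Pr(\mathcal S_K)\ge1/2$ is*

- *$\Omega\big((n/r)^{1/4}\big)$ for every choice of $\eta,a,\rho$, if $s\le\dfrac{\nu^2}{64\epsilon^2}\log\dfrac nr$;*
- *$O(L\Delta/\epsilon^2)$ for a suitable choice, if $s\ge C\Big(\dfrac{\nu^2}{\epsilon^2}+\dfrac G\epsilon\Big)\log^2n$ for a universal constant $C$.*

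*Proof.* In the first case, one of the two terms of $\nu^2$ is at least $\nu^2/2$. The corresponding part of Theorem 3 gives $\pi=O((r/n)^{1/4})$. In the second case, apply Theorem 1 with $\epsilon/30$ and use Markov's inequality. ∎

When $G\epsilon\le\nu^2$, the two thresholds differ by a factor of $O(\log n)$.

### 5.3 Decoupling vs. Joint Training

Low-rank AAD merges $U\tilde V^\top+\tilde UV^\top$. The frozen matrices $\tilde U,\tilde V$ have i.i.d. entries and are redrawn independently in each period. Freezing one factor is the special case $U=0$.

**Theorem 4.** *There is an instance with identical clients, exact gradients and $G=2\epsilon$ on which low-rank AAD reaches an $\epsilon$-stationary point within $K$ periods with probability at most $8Kr/(3n)$. This holds for every interval and every way of training $U$ and $V$, with no bound on the merged updates.*

On the same instance, Theorem 1 gives a number of rounds polylogarithmic in $n$. This is a worst-case separation. It does not contradict the gains that Li et al. measured for AAD at short intervals.

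## 6. Related Work

### 6.1 Low-Rank Decomposition

Chain of LoRA (Xia et al., 2024) relates repeated merging to the Frank–Wolfe method, and its analysis assumes an approximate linear optimization oracle. Our Lemma 5 proves that SGD on the factors supplies a constant-factor substitute. Theorem 2 then follows the standard Frank–Wolfe argument (Jaggi, 2013). RAC-LoRA (Malinovsky et al., 2024) and GoLore (He et al., 2024) obtain convergence from random subspaces, at a cost polynomial in $n/r$.

It is known that small initializations make factorized gradient descent behave like a spectral method (Li, Luo and Lyu, 2021; Stöger and Soltanolkotabi, 2021; Zhang et al., 2025). We use this idea for general smooth losses with noise, local steps and repeated resets. Studying the transposed matrix product, as in Lemma 3, comes from streaming PCA (Jain et al., 2016). Allen-Zhu and Li (2018) similarly emulate Oja's method with stochastic gradients.

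### 6.2 Communication-Efficient Federated Learning

PowerSGD (Vogels et al., 2019) runs an explicit power iteration with dense error feedback. FedSLoP (He et al., 2026) uses random subspaces. Sublinear communication is known for convex learning with norm constraints (Acharya et al., 2019) and for Hessians of small trace (Yue et al., 2023). Theorem 1 needs neither condition.

The proof of Theorem 3(a) uses the principle that information about a planted direction grows at most geometrically. This principle appears in the query lower bounds of Simchowitz et al. (2018) and Kacham and Woodruff (2023).

## 7. Conclusion

Under Assumptions 1–3, with a small initialization and a norm cap, jointly trained factors converge in operator norm at a rate nearly independent of the model size. Short intervals and frozen random factors lose this property, in the senses of Theorems 3 and 4.

Several limitations remain. The exponent $C_1$ is large and unoptimized. The two thresholds differ by a logarithm, and we do not show that the term $G/\epsilon$ is necessary. Theorem 3 does not exclude merges whose norms grow polynomially with $n$.

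## Impact Statement

This work is theoretical and reports no experiments. We foresee no societal risks specific to it.

## References

- Acharya, De Sa, Foster, Sridharan (2019). Distributed learning with sublinear communication. arXiv:1902.11259.
- Allen-Zhu, Li (2018). Neon2: Finding local minima via first-order oracles. NeurIPS.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim.
- He, Huang, Geng, Yuan (2026). FedSLoP: Memory-efficient federated learning with low-rank gradient projection. arXiv:2604.24012.
- He, Li, Hu, Chen, Yuan (2024). Subspace optimization for large language models with convergence guarantees. arXiv.
- Jaggi (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML.
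- Jain, Jin, Kakade, Netrapalli, Sidford (2016). Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT.
- Kacham, Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. NeurIPS.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR.
- Li, Luo, Wang, Tang, Xu, Luo, Li, He, Li (2025). The panaceas for improving low-rank decomposition in communication-efficient federated learning. ICML.
- Lialin, Shivagunde, Muckatira, Rumshisky (2023). ReLoRA: High-rank training through low-rank updates. arXiv.
- Malinovsky et al. (2024). Randomized asymmetric chain of LoRA. arXiv.
- McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Oja (1982). Simplified neuron model as a principal component analyzer. J. Math. Biol.
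- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. NeurIPS.
- Van Loan, Pitsianis (1993). Approximation with Kronecker products. Linear Algebra for Large Scale and Real-Time Applications.
- Vogels, Karimireddy, Jaggi (2019). PowerSGD: Practical low-rank gradient compression for distributed optimization. NeurIPS.
- Xia, Qin, Hazan (2024). Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv.
- Yao et al. (2021). FedHM: Efficient federated learning for heterogeneous models via low-rank factorization. arXiv:2111.14655.
- Yue et al. (2023). CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.
- Zhang, Liu, Chen (2025). LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. ICML.

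## Appendix A. Proofs of Theorems 1 and 2

### A.1 Problem Formulation

Fix a period and condition on its frozen model $W$. Draw the samples for all rounds in advance, and let $z_t$ be the average after $t$ rounds. Put
$$\gamma=\eta E,\quad B=-A(\nabla f(W)),\quad\lambda=\|B\|_{\rm op}\le G,\quad h=\gamma\lambda,\quad\mu=1+h,\quad\theta=32\gamma^2(\lambda^2+\nu^2).$$
We assume $\lambda\ge\epsilon$ until Lemma 5. The *alignment* of $z\ne0$ is
$$q(z)=\frac{z^\top Bz}{\lambda\|z\|^2}\in[-1,1].$$
Let $\alpha=a\sqrt p$, so that $\|z_0\|\le\alpha$. Define
$$\Lambda=400\log(4000p),\qquad\beta=10e^{2\Lambda+2}\alpha,\qquad\Lambda'=4\log\big(10^4e^{2\Lambda+2}\sqrt\rho/a\big),$$
and set $t_1=\lceil\Lambda/h\rceil$ and $t_2=\lceil\Lambda'/h\rceil$.

We choose the constants in order. Since $p\ge2$ and $\bar L\alpha^2/\epsilon=p^{1-C_1}$, a large universal $C_1$ gives
$$\beta^2<\rho,\qquad \frac{3(\Lambda+1)\bar L\beta^3}{\epsilon}\le\frac{\alpha}{4\cdot10^4p}. \tag{3}$$
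Next choose $C_2$ so that $\Lambda+\Lambda'+2\le C_2\ell$. Whenever $h\le1$, this gives $t_1+t_2\le C_2\ell/h\le s$.

Finally, (2) gives $\gamma G\le c/\ell$ and $\theta/h\le32\gamma(G+\nu^2/\epsilon)\le32c/\ell$. A small universal $c$ therefore ensures
$$h\le\gamma G\le0.005,\qquad\theta(t_1+t_2)\le10^{-5},\qquad3\theta+4\gamma L\rho\le h/100. \tag{4}$$

Consider a round that starts at $z$, has local iterates $z_{i,e}$, and ends at $z^+=z+d$. By (1), $\|z_{i,e}-z\|\le(\exp(\gamma G)-1)\|z\|$. Hence, for every value of $\lambda$,
$$\|z_{i,e}\|^2\le2\|z\|^2,\qquad\|z^+\|^2\le2\|z\|^2,\qquad\|Q(z_{i,e})\|_F\le\|z\|^2,\qquad\|d\|\le\tfrac12\|z\|. \tag{5}$$
A *frozen round* uses the same samples but evaluates every gradient in (1) at $W$.

### A.2 Lemmas

**Lemma 1.** *If $\|z\|^2\le\rho$, then*
$$\|\mathbb Ed-\gamma Bz\|\le(\theta+2\gamma L\|z\|^2)\|z\|,\qquad\mathbb E\|d\|^2\le\theta\|z\|^2.$$
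*For a frozen round, these bounds hold for all $z$ without the term containing $L$.*

**Proof.** Let $B_i=-A(\nabla f_i(W))$ and write
$$d=\frac\eta N\sum_{i,e}(B_i+D_{i,e}+\Xi_{i,e})z_{i,e}.$$
Here $D_{i,e}=-A(\nabla f_i(W+Q(z_{i,e}))-\nabla f_i(W))$, and $\Xi_{i,e}$ is the sampling noise. By (5), $\|D_{i,e}\|_{\rm op}\le L\|z\|^2\le\lambda$. In a frozen round, $D_{i,e}=0$.

The vectors $\Xi_{i,e}z_{i,e}$ are martingale differences in $e$ and are independent across clients. Their contribution to $d$ has mean zero and second moment at most $2\gamma^2\sigma^2\|z\|^2/(NE)$.

Suppose $E>1$. The rest of $d$ has norm at most $\sqrt2\gamma(2\lambda+\zeta)\|z\|$. Therefore
$$\mathbb E\|d\|^2\le4\gamma^2\Big((2\lambda+\zeta)^2+\frac{\sigma^2}{NE}\Big)\|z\|^2\le\theta\|z\|^2.$$
For the mean, we have
$$\mathbb Ed-\gamma Bz=\frac\eta N\sum_{i,e}\big(B_i\,\mathbb E[z_{i,e}-z]+\mathbb E[D_{i,e}z_{i,e}]\big).$$
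Since the noise has mean zero, $\|\mathbb E[z_{i,e}-z]\|\le\sqrt2\gamma(2\lambda+\zeta)\|z\|$. The first terms thus contribute at most $\theta\|z\|$, and the second terms at most $2\gamma L\|z\|^3$.

If $E=1$, every local iterate in the sum equals $z$ and the $B_i$ average to $B$. The same bounds then hold with $\zeta$ replaced by zero. ∎

**Lemma 2.** *If $0<\|z\|^2\le\rho$, then*
$$\Big|\mathbb E\frac{\|z^+\|^2}{\|z\|^2}-1-2hq(z)\Big|\le\frac h{100}, \tag{6}$$
$$\mathbb E\frac{\|z\|}{\|z^+\|}\le1-hq(z)+\frac h{100}, \tag{7}$$
$$\mathbb Eq(z^+)\ge q(z)-30\theta-4\gamma L\|z\|^2. \tag{8}$$

**Proof.** Put $\hat z=z/\|z\|$, $\hat d=d/\|z\|$ and $x=\langle\hat z,\hat d\rangle$. Lemma 1 gives $|\mathbb Ex-hq(z)|\le\theta+2\gamma L\rho$ and $\mathbb E\|\hat d\|^2\le\theta$. Since $\|\hat d\|\le1/2$,
$$\|\hat z+\hat d\|^2=1+2x+\|\hat d\|^2,\qquad\frac1{\|\hat z+\hat d\|}\le\frac1{1+x}\le1-x+2x^2.$$
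Taking expectations and using (4) proves (6) and (7).

For (8), let $H=B/\lambda-q(z)I$. Then $\hat z^\top H\hat z=0$, $\|H\hat z\|\le1$ and $\|H\|_{\rm op}\le2$. We also have $\|\hat z+\hat d\|^{-2}\le4$ and $\big|\|\hat z+\hat d\|^{-2}-1\big|\le10\|\hat d\|$. Hence
$$q(z^+)-q(z)=\frac{2\langle H\hat z,\hat d\rangle+\hat d^\top H\hat d}{\|\hat z+\hat d\|^2}\ge2\langle H\hat z,\hat d\rangle-28\|\hat d\|^2.$$
Since $\langle H\hat z,\gamma B\hat z\rangle=h\|H\hat z\|^2\ge0$, Lemma 1 gives (8). ∎

Let $M_t$ be the matrix of the frozen round $t$, and let $P_t=M_{t-1}\cdots M_0$.

**Lemma 3.** *For $t\le t_1$ and any fixed vector $y$, we have $\mathbb E\|P_ty\|^2\le2\mu^{2t}\|y\|^2$. Moreover,*
$$\Pr\Big(\|P_tz_0\|<\frac{\mu^t\alpha}{200p}\Big)\le0.02.$$

**Proof.** Let $y_j=P_jy$. By Lemma 1,
$$y_{j+1}=(I+\gamma B)y_j+b_j+m_j,$$
where $b_j$ is predictable with $\|b_j\|\le\theta\|y_j\|$. The term $m_j$ is a martingale difference with conditional second moment at most $\theta\|y_j\|^2$. Thus
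$$\mathbb E\|y_{j+1}\|^2\le((\mu+\theta)^2+\theta)\,\mathbb E\|y_j\|^2\le\mu^2e^{3\theta}\,\mathbb E\|y_j\|^2,$$
and (4) gives the first claim.

Because of its block form, $B$ has a unit eigenvector $w$ with eigenvalue $\lambda$ whose $u$-part has norm $1/\sqrt2$. Unrolling the recursion from $y=w$ gives
$$\big(\mathbb E\|\mu^{-t}P_tw-w\|^2\big)^{1/2}\le\sqrt2\,t\theta+\sqrt{2t\theta}\le3\sqrt{t\theta}.$$

For each client, the local factors in $M_j$ are symmetric and i.i.d. The matrices $M_j$ are also i.i.d., so $P_t^\top$ has the same law as $P_t$. By Chebyshev's inequality, $\|\mu^{-t}P_t^\top w-w\|\le0.2$ except with probability $225t\theta\le0.01$.

On that event, some coordinate of the $u$-part of $P_t^\top w$ has magnitude at least $\mu^t/(2\sqrt p)$. The matching coordinate of $z_0$ is uniform on $[-a,a]$ and independent of everything else. Therefore $|\langle P_t^\top w,z_0\rangle|<a\mu^t/(200\sqrt p)$ has conditional probability at most $0.01$. Finally, $\|P_tz_0\|\ge|\langle P_t^\top w,z_0\rangle|$. ∎

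**Lemma 4.** *With probability at least $7/8$, the period ends at a point $z$ with $\|z\|^2\ge\rho$ and $q(z)\ge1/2$.*

**Proof.** *Step 1: the true process grows.* By (6), $e^{-4ht}\|z_t\|^2$ is a supermartingale until the period ends. Let $\mathcal G_j$ be the event that $\|z_t\|<\beta$ for all $t\le j$. The maximal inequality gives $\Pr(\mathcal G_{t_1})\ge0.99$. By (3), the cap is not reached by time $t_1$ on this event.

The true and frozen local matrices in round $j$ differ by at most $\eta\bar L\|z_j\|^2$ in operator norm. Telescoping their products gives
$$z_{j+1}=M_jz_j+g_j,\qquad\|g_j\|\le2\gamma\bar L\|z_j\|^3.$$
On $\mathcal G_{t_1}$ we therefore have
$$z_{t_1}-P_{t_1}z_0=\sum_{j<t_1}M_{t_1-1}\cdots M_{j+1}\,g_j\mathbf 1_{\mathcal G_j}.$$
Each $g_j\mathbf 1_{\mathcal G_j}$ is independent of the later matrices. By Lemma 3 and (3), the sum has expected norm at most
$$3\gamma t_1\bar L\beta^3\mu^{t_1}\le\frac{\mu^{t_1}\alpha}{4\cdot10^4p}.$$
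Markov's inequality and Lemma 3 now show that, with probability at least $0.96$,
$$\mathcal G_{t_1}\text{ holds and }\|z_{t_1}\|\ge\frac{\mu^{t_1}\alpha}{400p}. \tag{9}$$

*Step 2: growth forces alignment.* Let $\tau$ be the first time that $q(z_t)\ge0.99$. By (6),
$$\mathbb E\big[\|z_{t_1}\|^2\mathbf 1\{\tau\ge t_1\}\mathbf 1_{\mathcal G_{t_1-1}}\big]\le e^{1.99ht_1}\alpha^2.$$
Since $h\le0.005$, we have $\mu^2\ge e^{1.995h}$. The probability that (9) holds and $\tau\ge t_1$ is thus at most $(400p)^2e^{-0.005\Lambda}=0.01$.

Let $\mathcal A$ be the event that $\tau<t_1$, that the cap is not reached by time $\tau$, and that $\|z_0\|\ge a/100$. This event is determined at time $\tau$, and $\Pr(\mathcal A)\ge0.94$.

*Step 3: alignment persists.* On $\mathcal A$, let $\tau'$ be the first $t\ge\tau$ at which $q(z_t)<1/2$, or $\|z_t\|^2\ge\rho$, or $t=\tau+t_2$. Condition on the history up to $\tau$.

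For $\tau\le t<\tau'$, (6) shows that the expected increment of $\|z_t\|^2$ is at least $h\|z_t\|^2/2$. Since $\|z_{\tau'}\|^2\le2\rho$ by (5),
$$\mathbb E\sum_{\tau\le t<\tau'}\|z_t\|^2\le4\rho/h.$$
Summing (8) gives
$$\mathbb E[1-q(z_{\tau'})]\le0.01+30\theta t_2+16L\rho/\lambda\le0.02.$$
Hence $q(z_{\tau'})<1/2$ has conditional probability at most $0.04$.

*Step 4: the cap is reached.* By (7), $e^{-2ht}/\|z_t\|$ is a supermartingale until the period ends, given $z_0$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal A}/\|z_\tau\|\big]\le100e^{2\Lambda+2}/a.$$
Between $\tau$ and $\tau'$, (7) contracts $1/\|z_t\|$ in expectation by a factor $e^{-h/4}$ per round. By the choice of $\Lambda'$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1\{\tau'=\tau+t_2\}/\|z_{\tau'}\|\big]\le0.01/\sqrt\rho.$$
So the probability that $\mathcal A$ holds, $\tau'=\tau+t_2$ and $\|z_{\tau'}\|^2<\rho$ is at most $0.01$.

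Outside these failure events, the cap is first reached at time $\tau'\le s$, with $q(z_{\tau'})\ge1/2$. This has probability at least $0.94-0.04-0.01>7/8$. ∎

**Lemma 5.** *For every $W$, including those with $\lambda<\epsilon$, the merged update $D=Q(z)$ satisfies*
$$\|D\|_F\le\rho,\qquad\mathbb E\langle\nabla f(W),D\rangle\le\frac\rho{12}(13\epsilon-\lambda).$$

**Proof.** By (5), the final vector has $\|z\|^2\le2\rho$. Hence $\|D\|_F\le\rho$ and
$$\langle\nabla f(W),D\rangle=-\tfrac12z^\top Bz\le\lambda\rho.$$
This proves the claim when $\lambda<\epsilon$. Otherwise, Lemma 4 bounds the inner product by $-\lambda\rho/4$ with probability at least $7/8$. Its expectation is then at most $(-\frac7{32}+\frac18)\lambda\rho\le-\lambda\rho/12$. ∎

### A.3 Proof of Theorem 1

Let $\lambda_k=\|\nabla f(W^k)\|_{\mathcal B}$. Smoothness and Lemma 5 give
$$\mathbb Ef(W^{k+1})-\mathbb Ef(W^k)\le\frac\rho{12}(13\epsilon-\mathbb E\lambda_k)+\frac{L\rho^2}2\le\frac\rho{12}(14\epsilon-\mathbb E\lambda_k).$$
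Summing over $k$ proves the inequality. With the largest $\eta$ and smallest $s$ in (2), each period has at most $s=O(\ell^2(G/\epsilon+\nu^2/\epsilon^2))$ rounds. ∎

### A.4 Proof of Theorem 2

Translate so that $W^0=0$, and let $\delta_k=f(W^k)-f(W^*)$. By induction, $\|W^k\|_F\le\rho/\omega$, so each merge moves the model by at most $2\rho$. Convexity gives
$$\langle\nabla f(W^k),W^k\rangle\ge\delta_k+\langle\nabla f(W^k),W^*\rangle\ge\delta_k-R\lambda_k.$$
By smoothness and Lemma 5,
$$\mathbb E[\delta_{k+1}\mid W^k]\le(1-\omega)\delta_k+\omega R\lambda_k+\frac\rho{12}(13\epsilon-\lambda_k)+2L\rho^2\le(1-\omega)\delta_k+14\omega\epsilon R.$$
The terms in $\lambda_k$ cancel because $\omega R=\rho/12$. Iterating from $\delta_0\le\Delta$ proves the claim. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

Define a convex $L$-smooth function $\Phi$ by
$$\Phi'(t)=-\min\{2\epsilon,\;L(\Delta/(2\epsilon)-t)_+\}.$$
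For unit vectors $x,y$, let $f(W)=\Phi(x^\top Wy)$. Then $f(0)-\inf f\le\Delta$, and $\epsilon$-stationarity requires
$$x^\top Wy\ge\frac\Delta{2\epsilon}-\frac\epsilon L\ge\frac\Delta{4\epsilon}.$$
Let $\hat D_k$ be the $k$-th merged update divided by its Frobenius norm, with $0/0=0$. On $\mathcal S_K$ we have $\kappa\sum_k|x^\top\hat D_ky|\ge\Delta/(4\epsilon)$. By Markov's inequality, it suffices to prove in each period that
$$\mathbb E|x^\top\hat Dy|\le\pi. \tag{10}$$
Below, $\Pi_U$ denotes the orthogonal projector onto the column span of $U$.

**Part (a).** Draw $x,y$ independently and uniformly from the unit sphere. Averaging will then give one fixed hard pair.

Let $\Xi$ have i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, and give every client the sample loss
$$F(W,\Xi)=f(W)+\langle\Xi,W\rangle\,\mathbf 1\{\|\Xi\|_{\rm op}\le3\sigma\}.$$
This satisfies Assumption 2 with $G=3\sigma+2\epsilon$. The indicator vanishes with probability at most $e^{-n/2}$ (Davidson and Szarek, 2001). Within one period, we may therefore remove the indicator at a cost of $Se^{-n/2}$ in (10).

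We need two facts about the sphere. Let $\Pi$ be a projector of rank $j$ and let $\psi$ be convex. Conditioning a Gaussian vector on its direction and applying Jensen's inequality gives $\mathbb E\psi(n\|\Pi x\|^2)\le\mathbb E\psi(\chi_j^2)$. In particular,
$$\mathbb Ee^{n\|\Pi x\|^2/4}\le2^{j/2},\qquad\mathbb Ee^{\sqrt n\langle x,b\rangle}\le e^{\|b\|^2/2}\quad\text{for all }b. \tag{11}$$

Let $Z=(x,y,W)$, where $W$ is the frozen model. Let $\mathcal H_j$ contain the method's fresh randomness and its first $j$ answers. The mutual information $I_j=I(Z;\mathcal H_j)$ starts at $I_0=0$. For an independent copy $Z'$ of $Z$, the Donsker–Varadhan inequality states
$$\mathbb E\psi(Z,\mathcal H_j)\le I_j+\log\mathbb Ee^{\psi(Z',\mathcal H_j)}. \tag{12}$$
The next query $(Y,U,V)$ is determined by $\mathcal H_j$. By (11) and (12), both $\mathbb E\,n\|\Pi_Ux\|^2$ and $\mathbb E\,n\|\Pi_Vy\|^2$ are at most $4(I_j+r)$.

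The sampled gradient is $\phi\,xy^\top+\Xi$, where $|\phi|\le2\epsilon$ and $\phi$ is determined by $Z$ and $\mathcal H_j$. The answer depends only on its projection onto the subspace $\{X_1V^\top+UX_2^\top\}$. The projection of $xy^\top$ has squared norm at most $\|\Pi_Ux\|^2+\|\Pi_Vy\|^2$. Bounding the information gain by the Kullback–Leibler divergence from pure noise gives
$$I_{j+1}-I_j\le\frac{2\epsilon^2n}{\sigma^2}\,\mathbb E\big(\|\Pi_Ux\|^2+\|\Pi_Vy\|^2\big)\le\frac{16\epsilon^2}{\sigma^2}(I_j+r).$$
Hence $I_S+r\le r\exp(16S\epsilon^2/\sigma^2)$.

Now fix a matrix $\hat D$ of unit Frobenius norm. The quantity $\|\hat Dy\|^2$ is a convex combination of squared one-dimensional projections of $y$. Thus
$$\mathbb Ee^{n|x^\top\hat Dy|/2}\le2\,\mathbb Ee^{n\|\hat Dy\|^2/8}\le2\,\mathbb Ee^{\chi_1^2/8}=2\sqrt{4/3}\le e.$$
Applying (12) to the actual output gives
$$\mathbb E|x^\top\hat Dy|\le\frac2n(I_S+1)\le\frac{2r}n\exp(16S\epsilon^2/\sigma^2).$$
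Adding the truncation cost proves (10).

**Part (b).** Take $x=y=e_1$. Give half of the clients each of the two losses
$$f_\pm(W)=\Phi(W_{11})\pm\zeta\sum_{j\ge2}W_{jj}.$$
Let $U_0$ be the initial factor, and let $u_0\in\mathbb R^r$ be its first row. Put $a_j=\binom Ej(\eta\zeta)^j$ and $m=\sum_{j\text{ even}}a_j$.

In each round, rows $2,\dots,n$ of $U$ are multiplied by $m$. The same rows of $V$ average to zero, because odd powers of $\zeta$ cancel between the two groups. The first rows of $U$ and $V$ remain multiples of $u_0$, and their joint norm grows by a factor of at most $(1+2\eta\epsilon)^E$ per round.

Let $b=2\epsilon/\zeta\le1/2$. We claim that
$$(1+2\eta\epsilon)^E=\sum_jb^ja_j\le m+2b^2\le me^{2b^2}. \tag{13}$$
Indeed, $a_j^2\le4a_{j-1}a_{j+1}$ for $1\le j<E$. This gives the following bounds.

- For $j=1$, we have $ba_1\le2b^2+a_2/2$.
- For odd $j$ with $3\le j<E$, we have $b^ja_j\le(a_{j-1}+a_{j+1})/8$.
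- For even $j\ge2$, we have $b^ja_j\le a_j/4$.
- If $E$ is odd, then $\eta\zeta\le1$ gives $b^Ea_E\le a_{E-1}/8$.

Each even-indexed $a_j$ receives total weight at most one, which proves (13).

After at most $s$ rounds, only the first column of $UV^\top$ is nonzero. It is a multiple of $\mathrm{diag}(g,1,\dots,1)\,U_0u_0$, where $|g|\le e^{2b^2s}$ by (13). Therefore
$$|\hat D_{11}|\le e^{2b^2s}\,\frac{|e_1^\top U_0u_0|}{\|U_0u_0\|}\le e^{2b^2s}\,\|\Pi_{U_0}e_1\|.$$
The rows of $U_0$ are exchangeable, so $\mathbb E\|\Pi_{U_0}e_1\|^2\le r/n$. This proves (10). ∎

### B.2 Proofs of Theorem 4 and Remark 2

For a target $W^*$, let
$$f(W)=\min_X\Big\{2\epsilon\|X\|_*+\frac L2\|W-W^*-X\|_F^2\Big\},$$
where $\|\cdot\|_*$ is the nuclear norm. This function is convex and $L$-smooth. Its gradient has singular values $\min\{L\sigma_j(W-W^*),2\epsilon\}$. Both targets below have $\|W^*\|_F=2\epsilon/L$, so the initial gap is at most $2\epsilon^2/L\le\Delta$.

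For Theorem 4, take $W^*=(2\epsilon/L)e_1e_1^\top$. Let $\Pi$ and $\Pi'$ project onto the spans of all columns of $\tilde U$ and of $\tilde V$, respectively, drawn in the first $K$ periods. For $k\le K$ we have $(I-\Pi)W^k(I-\Pi')=0$. Hence
$$\|W^k-W^*\|_{\rm op}\ge\frac{2\epsilon}L\,\|(I-\Pi)e_1\|\,\|(I-\Pi')e_1\|.$$
Thus $\epsilon$-stationarity forces $\|\Pi e_1\|^2+\|\Pi'e_1\|^2\ge3/4$. By exchangeability, this sum has expectation at most $2Kr/n$. Markov's inequality proves the theorem.

For Remark 2, take $W^*=\frac{2\epsilon}{L\sqrt n}I$. After $K$ rank-$r$ merges, at least $n-Kr$ singular values of $W^K-W^*$ are at least $2\epsilon/(L\sqrt n)$. Therefore
$$\|\nabla f(W^K)\|_F^2\ge4\epsilon^2(1-Kr/n),$$
which exceeds $\epsilon^2$ whenever $K<3n/(4r)$. ∎
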